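# On-line randomness and Kraft's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The on-line Levin–Schnorr theorem of Chernov, Shen, Vereshchagin and Vovk characterizes randomness with respect to a computable on-line probability distribution in terms of on-line a priori complexity. We give a short self-contained proof that needs neither backward induction nor conditional upper probabilities. Both sides of the criterion are expressed by sums over finite sets of histories, any two of which first differ at a random bit.

## 1 On-line distributions and semimeasures

Suppose that every morning a clinic receives the file of a new patient and tosses a coin to choose between a drug and a placebo. An auditor has a list of suspicious histories and wants to know how likely an honest clinic is to end up on it. Nothing is known about the files, so the auditor assumes the worst about them.

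If the list consists of "file $X$, drug" and "file $Y$, drug", the answer is $1/2$, since only one of the two files can come first. If it consists of "file $X$, drug" and "file $X$, placebo", the answer is $1$. So the probabilities of two histories can be added when the histories first differ at a coin toss.

We show that this observation is enough to prove the on-line randomness criterion of Chernov, Shen, Vereshchagin and Vovk [2, Theorem 7], which extends the theorem of Levin [5] and Schnorr [6]. The proof consists of two lemmas and a short deduction. We begin with the definitions from [2].

A *vertex* is a finite sequence $v=(X_1,b_1,\dots,X_n,b_n)$, where the $X_i$ are binary strings and the $b_i$ are bits. Each $X_i$ is treated as a single symbol. The empty vertex is $\Lambda$, and $vXb$ is $v$ followed by $X$ and $b$. A vertex counts among its own prefixes and extensions.

**Definition.** An *on-line semimeasure* is a non-negative function $M$ on vertices such that $M(\Lambda)=1$ and
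$$M(v)\ge M(vX0)+M(vX1)\quad\text{for all } v \text{ and } X. \tag{1}$$
It is an *on-line distribution* if (1) is always an equality. Zero values are allowed.

Sequences $vX$ of odd length are also vertices in [2]. We omit them, since $M(vX)=M(v)$ there, and passing through $vX$ means passing through $vX0$ or $vX1$.

A semimeasure $M$ determines a game that starts at $\Lambda$. At a vertex $v$ an adversary chooses a string $X=\sigma(v)$; the function $\sigma$ is his *strategy*. The play then moves to $vXb$ with probability $M(vXb)/M(v)$ for $b=0,1$, and stops with the remaining probability. It never enters a vertex where $M$ vanishes, and for a distribution it never stops.

**Definition.** For a finite set $W$ of vertices, the *upper probability* $\overline M(W)$ is the supremum, over all strategies, of the probability that the play visits $W$.

For a distribution this is the upper probability of the union of the cones with roots in $W$, in the second of the four equivalent forms given in [2]. We use only this form.

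## 2 Upper probability and forks

**Definition.** A *fork* is a finite set of vertices in which any two distinct members first differ at a bit. In other words, they extend $vX0$ and $vX1$ for some $v$ and $X$.

Subsets of forks are forks, and one can decide whether a given finite set is a fork. If all the strings $X_i$ are empty, forks are just finite prefix-free sets. For a function $f$ on vertices we write $f(F)=\sum_{v\in F}f(v)$.

**Lemma 1.** *For every on-line semimeasure $M$ and every finite set $W$,*
$$\overline M(W)=\max\{M(F): F\subseteq W \text{ is a fork}\}.$$
*In particular, $M(F)\le1$ for every fork $F$.*

**Proof.** Say that $v$ *agrees* with a strategy $\sigma$ if each string in $v$ is the move of $\sigma$ after the preceding part of $v$. Such a vertex is visited with probability $M(v)$, since the transition probabilities telescope. Other vertices are never visited.

Given $\sigma$, let $F$ consist of the vertices of $W$ that agree with $\sigma$ and have no proper prefix in $W$. Two of them cannot first differ at a string, since $\sigma$ determines that string. So $F$ is a fork. A play that visits $W$ visits exactly one member of $F$, so $W$ is visited with probability $M(F)$.

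Conversely, the members of a fork $F\subseteq W$ never prescribe different strings after the same vertex, so they all agree with one strategy. No play visits two of them, so under this strategy $W$ is visited with probability at least $M(F)$.

The last claim holds because a probability is at most $1$. $\square$

## 3 On-line a priori probability and forks

The bound $M(F)\le 1$ is an on-line Kraft inequality, and it has a converse. The off-line version of this converse, with prefix-free sets in place of forks, is a known characterization of a priori complexity [7, Chapter 5]. We borrow its proof.

Recall that $f$ is *lower semicomputable* if the pairs $(v,r)$ with rational $r<f(v)$ can be enumerated.

**Lemma 2.** *Let $f\ge0$ be lower semicomputable, and let $f(F)\le1$ for every fork $F$. Then $f\le S$ for some lower semicomputable on-line semimeasure $S$.*

**Proof.** Put
$$S(v)=\sup\{f(F): F\text{ is a fork consisting of extensions of }v\}.$$
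Since forks can be enumerated, $S$ is lower semicomputable. The fork $\{v\}$ gives $S(v)\ge f(v)$. A fork of extensions of $vX0$ and a fork of extensions of $vX1$ are disjoint, and their union is a fork of extensions of $v$. This gives (1). Finally, $S(\Lambda)\le1$, and raising this value to $1$ preserves the other properties. $\square$

**Definition.** The *on-line a priori probability* $A$ is a lower semicomputable on-line semimeasure that is largest among them up to a constant factor. The *on-line a priori complexity* is $KA(v)=-\log_2A(v)$.

Note that $A$ is positive everywhere, since it dominates the fair coin distribution up to a constant factor.

**Remark.** The existence of $A$ [2, Theorem 4] is presupposed in the statement of the criterion. For completeness, here is the standard argument in our terms. List all non-negative lower semicomputable functions $f_1,f_2,\dots$, each given by non-decreasing rational approximations with finite support, starting from zero. Freeze $f_i$ just before its sum over some fork would exceed $1$. By Lemma 1 no semimeasure is ever frozen. Now apply Lemma 2 to $\sum_i2^{-i}f_i$.

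## 4 The criterion of on-line randomness

Fix a computable on-line distribution $P$. For an infinite sequence $\omega=X_1,b_1,X_2,b_2,\dots$ let $\omega_n=(X_1,b_1,\dots,X_n,b_n)$.

**Definition.** A *test* is a uniformly enumerable sequence $W_1,W_2,\dots$ of sets of vertices such that $\overline P(W)<2^{-k}$ for every $k$ and every finite $W\subseteq W_k$. The sequence $\omega$ *fails* the test if it has a prefix in every $W_k$. The bits of $\omega$ are *on-line ML-random* if $\omega$ fails no test.

This is the definition of [2], with the covers of an on-line effectively null set indexed by $\varepsilon=2^{-k}$. By Lemma 1, the condition on upper probabilities says exactly that
$$P(F)<2^{-k}\quad\text{for every fork } F\subseteq W_k. \tag{2}$$

**Theorem** (on-line Levin–Schnorr theorem [2]). *Let $P$ be a computable on-line distribution. The bits of $\omega$ are on-line ML-random with respect to $P$ if and only if*
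$$KA(\omega_n)\ge-\log_2P(\omega_n)-c\quad\text{for some } c \text{ and all } n. \tag{3}$$
*Moreover, if they are not random, then $P(\omega_n)/A(\omega_n)\to0$.*

**Proof.** Condition (3) says that the ratio $P/A$ is bounded away from zero on the prefixes of $\omega$.

Suppose that it is not. The sets
$$W_k=\{v: P(v)<2^{-k}A(v)\}$$
are uniformly enumerable, and each contains a prefix of $\omega$. For a non-empty fork $F\subseteq W_k$, Lemma 1 gives $P(F)<2^{-k}A(F)\le2^{-k}$. So (2) holds, and $\omega$ fails a test.

Conversely, suppose that $\omega$ fails a test $W_1,W_2,\dots$ We may add to each $W_k$ all extensions of its members: a play that visits a new vertex has already visited the old one that it extends, so we still have a test. Consider the lower semicomputable function
$$f(v)=\sum_{k:\ v\in W_k}P(v).$$
By (2), every fork $F$ satisfies
$$f(F)=\sum_{k\ge1}P(F\cap W_k)\le\sum_{k\ge1}2^{-k}=1.$$
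Lemma 2 and the maximality of $A$ give $f\le CA$ for some constant $C$. For every $m$, all sufficiently long prefixes $\omega_n$ belong to each of $W_1,\dots,W_m$, and therefore
$$mP(\omega_n)\le f(\omega_n)\le CA(\omega_n).$$
Hence $P(\omega_n)/A(\omega_n)\to0$, and (3) is false. $\square$

**Remarks. 1.** The test in the first half of the proof does not depend on $\omega$, and every non-random sequence fails it. So we also obtain the largest on-line effectively null set [2, Theorem 6]. The last assertion of the theorem is the strengthening noted in [2] after Theorem 7.

**2.** To turn a test into a semimeasure, the proof in [2] computes the upper probability of the intersection of each cone with each finite part of a cover, and then passes to the limit. It relies on the computability and the recursive properties of these upper probabilities. Its converse direction is a backward induction on the costs of vertices. Vovk and Shen [8] prove a version for real-valued forecasts, and de Cooman, Persiau and De Bock [3] prove one for interval forecasts, again using conditional upper probabilities. We do not treat those two settings.

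In the proof above, upper probability is eliminated at the outset by (2). It is never conditioned or computed, and one lemma both translates the definition of a test and supplies the bound on $A$. The semimeasure is built in Lemma 2, which involves neither $P$ nor tests.

**3.** Apart from its value at $\Lambda$, the function $S$ in Lemma 2 is the least solution of (1) that majorizes $f$. On a finite tree such solutions can be found by alternating maxima and sums, as in Bauwens [1, Appendix A], and the costs in [2] are functions of the same kind. What forks add is a closed formula from which each required property can be read off.

Evaluating a pure strategy by summing over the histories that agree with it is standard in game theory; for a related use of prefix codes in open games see [4]. Counting the levels of a test that contain a point, as $f$ does, is also a classical device. The contribution here is the reduction of both sides of the on-line criterion to sums over forks.

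## References

1. Bauwens, B., Asymmetry of the Kolmogorov complexity of online predicting odd and even bits, arXiv:1307.4007.
2. Chernov, A., Shen, A., Vereshchagin, N., and Vovk, V., On-line probability, complexity and randomness, *Algorithmic Learning Theory (ALT 2008)*, LNCS **5254**, 138–153, Springer, 2008.
3. de Cooman, G., Persiau, F., and De Bock, J., Randomness and imprecision: from supermartingales to randomness tests, arXiv:2308.13462.
4. Kraizberg, D., Winning criteria for open games: a game-theoretic approach to prefix codes, arXiv:2601.17521.
5. Levin, L. A., On the notion of a random sequence, *Soviet Math. Dokl.*, **14**, 1413–1416 (1973).
6. Schnorr, C. P., Process complexity and effective random tests, *Journal of Computer and System Sciences*, **7**, 376–388 (1973).
7. Shen, A., Uspensky, V. A., and Vereshchagin, N., *Kolmogorov Complexity and Algorithmic Randomness*, Mathematical Surveys and Monographs **220**, American Mathematical Society, 2017.
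8. Vovk, V., and Shen, A., Prequential randomness and probability, *Theoretical Computer Science*, **411**, 2632–2646 (2010).
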